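\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\LL}{\mathcal L}
\newcommand{\I}{\mathcal I}
\newcommand{\none}[1]{\lVert #1\rVert_1}
\newcommand{\ntwo}[1]{\lVert #1\rVert_2}
\newcommand{\ninf}[1]{\lVert #1\rVert_\infty}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\title{The price of inconsistency in basis pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
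\maketitle

\begin{abstract}
Basis pursuit asks for a point of least $\ell_1$-norm in an affine subspace.
Behling, Bello-Cruz, Santos and Silva solve it by computing best approximation
pairs between the subspace and a growing $\ell_1$-ball, whose radius never
exceeds the optimal one. We ask how many pairs are needed under the best
possible choice of radii, and what is lost by never overshooting. For $n$
unknowns and any relative accuracy, we determine this number up to absolute
constants, with and without the restriction. The restriction only turns an
additive term $\ln\ln n$ into $\ln n$. The answer is different for rules that
keep from each pair just the distance and its derivative, as root-finding
methods do. Such rules can solve every instance exactly with polynomially many
pairs if they may overshoot, and need $2^{\Theta(n)}$ pairs if they may not. In
particular, Newton's method on the Pareto curve, the outer iteration of SPGL1,
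can take exponentially many steps on a matrix with orthonormal rows.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sparse signal in $\RR^n$ can often be reconstructed from a few linear
measurements by solving the \emph{Basis Pursuit Problem}~\cite{CDS}
\begin{equation}\label{BP}
 \min\ \none{x}\qquad\text{s.t.}\qquad Ax=b. \tag{BP}
\end{equation}
We assume that $A\in\RR^{m\times n}$ has rank $m$ and that $b\ne0$. Let
$\bar r>0$ be the optimal value, and put
\[
 \M:=\{x\mid Ax=b\},\qquad \B_r:=\{z\mid\none z\le r\},\qquad
 \varphi(r):=\dist(\B_r,\M),
\]
where distances are Euclidean. Thus $\bar r$ is the first zero of $\varphi$. A
\emph{Best Approximation Pair} (BAP) at radius $r$ is a pair
$(z,x)\in\B_r\times\M$ with $\ntwo{x-z}=\varphi(r)$. Its \emph{displacement
vector} $d(r):=x-z$ is the shortest vector of $\M-\B_r$, so it does not depend on
the pair.

The method BP-MAP of Behling, Bello-Cruz, Santos and Silva~\cite{BBSS} finds a
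BAP at radius $r_k$ by alternating projections and sets
$r_{k+1}=r_k+\varphi(r_k)$. The radii are kept below $\bar r$ on purpose, because
alternating projections can benefit from the two sets being
disjoint~\cite{BBS}. It is proved in~\cite{BBSS} that $r_k\to\bar r$ linearly,
whatever inner method supplies the pairs. The same paper reports better running
times for a bisection variant, which does overshoot $\bar r$. This suggests a
question:
\begin{quote}
\emph{How many BAPs does basis pursuit need, and how many more does it need if
the radius may never exceed $\bar r$?}
\end{quote}

To make the question precise, we call \emph{rule} a deterministic procedure that
knows $n$ but not $A$ or $b$. It repeatedly names a radius $r\ge0$ and receives a
BAP at that radius, and it ends by returning a number $\hat r$. For $r\ge\bar r$,
a BAP is just a point of $\B_r\cap\M$. The rule has \emph{accuracy} $\eps$ if
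$\bar r\le\hat r\le(1+\eps)\bar r$ for all instances with $n$ unknowns and all
choices of BAPs. Its \emph{cost} is the largest number of BAPs that it ever
requests. All other computations are free. The norm of a nearly optimal point of
$\M$ is a valid $\hat r$, so our lower bounds also apply to finding such a point.

A rule is \emph{inconsistent} if it never names a radius larger than $\bar r$. It
is \emph{scalar} if it uses only the numbers $\ntwo{d(r)}$ and $\ninf{d(r)}$ from
each pair. On $(0,\bar r)$ one has $\varphi'=-\ninf d/\ntwo d$~\cite{BF}, so
scalar rules are the root-finding methods that use values and slopes of
$\varphi$. The update of BP-MAP is scalar and inconsistent. So is Newton's method,
stated as Algorithm~\ref{alg}. When $AA^\top=I$, the function $\varphi$ is the
Pareto curve of van den Berg and Friedlander~\cite{BF}, and Algorithm~\ref{alg}
is the outer iteration of their solver SPGL1 with exact subproblems.

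\begin{algorithm}[ht]
\caption{Newton radii for basis pursuit \cite{BF}}\label{alg}
\begin{algorithmic}[1]
\Require $r_0:=0$
\For{$k=0,1,2,\ldots$}
 \State Find a BAP $(z^k,x^k)$ at radius $r_k$ and set $d^k:=x^k-z^k$
 \State If $d^k=0$, stop and return $x^k$
 \State Set $r_{k+1}:=r_k+\ntwo{d^k}^2/\ninf{d^k}$
\EndFor
\end{algorithmic}
\end{algorithm}

The choice of radii matters. For the single equation $x_1+\dots+x_n=1$, BP-MAP
has $\bar r-r_k=(1-1/\sqrt n)^k$, whereas Algorithm~\ref{alg} has $r_1=\bar r$.
Throughout, $n\ge3$, $0<\eps\le1/2$, and
\[
 \Lambda:=\frac{\ln(1/\eps)}{\ln\bigl(e+\ln(1/\eps)/\ln n\bigr)}.
\]
We prove that the least cost in each class of rules is as follows. All implied
constants are absolute.
\begin{center}
\begin{tabular}{lll}
\toprule
Rules & Accuracy $\eps$ & Accuracy $0$\\
\midrule
all & $\Theta(\min\{n,\ \ln\ln n+\Lambda\})$ & $\Theta(n)$\\
inconsistent & $\Theta(\min\{n,\ \ln n+\Lambda\})$ & $\Theta(n)$\\
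scalar & $O(\min\{n^5,\ \ln\ln n+\Lambda\})$ & $O(n^5)$\\
scalar and inconsistent & $\Theta(\ln n+\Lambda)$ if $\Lambda\le2^{n/6}$
 & $2^{\Theta(n)}$\\
\bottomrule
\end{tabular}
\end{center}
So inconsistency is almost free for a rule that uses the whole pairs, and it has
an exponential price for exact root finding. Algorithm~\ref{alg} attains the last
row.

The closest earlier results on choosing the radii are upper bounds. Local
convergence of Newton's method on the Pareto curve was studied in~\cite{BF}, and
global linear rates for inexact Newton and secant methods were proved
in~\cite{ABDFR}. In fractional combinatorial optimization the same iteration is
called the Newton--Dinkelbach method. Superlinear estimates are known there, as
are strongly polynomial bounds for structured problems~\cite{Radzik,DKNV}. Our
upper bound for Algorithm~\ref{alg} is a direct use of the argument presented
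in~\cite{Radzik}. The main contributions of this paper are the lower bounds and
the exponential separation between the last two rows.

On the negative side, regularization paths can have exponentially many
pieces~\cite{GJM,MY}. This slows homotopy methods, which visit every piece, but
gives no lower bound for Newton's method, which jumps over pieces. We need pieces
at exponentially many \emph{scales}. In this respect our instances resemble those
of Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ} for interior point
methods. We know of no earlier superpolynomial lower bound for
Algorithm~\ref{alg}.

Section~\ref{sec:facts} describes BAPs by duality and shows that
Algorithm~\ref{alg} is well-defined and finite. The upper bounds in the table are
proved in Section~\ref{sec:upper} and the lower bounds in
Section~\ref{sec:lower}. Section~\ref{sec:end} discusses the scope of the
results.

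\section{Well-definedness of Algorithm~\ref{alg}}\label{sec:facts}

BAPs exist at every radius, since $\B_r$ is compact and $\M$ is closed. Let $\LL$
be the row space of $A$. For $y\in\LL$, the number $\rho(y):=\scal yx$ is the
same for all $x\in\M$, and linear programming duality gives
\begin{equation}\label{eq:dual}
 \bar r=\max\{\rho(y)\mid y\in\LL,\ \ninf y\le1\}.
\end{equation}
Conversely, any subspace $\LL$ with a nonzero linear functional $\rho$ defines an
instance with $AA^\top=I$: take an orthonormal basis of $\LL$ as the rows of $A$,
and the values of $\rho$ on it as $b$. We will specify instances in this way.

For $0\le r<\bar r$, put
\[
 y(r):=\frac{d(r)}{\ninf{d(r)}},\qquad
 N(r):=r+\frac{\ntwo{d(r)}^2}{\ninf{d(r)}}=r+\varphi(r)\ntwo{y(r)}.
\]
We first collect some standard facts.

\begin{proposition}\label{prop:bap}
\begin{enumerate}[\upshape(i)]
\item A pair $(z,x)\in\B_r\times\M$ is a BAP if and only if $d=x-z$ lies in $\LL$
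and $\scal dz=r\ninf d$.
\item Let $r<\bar r$. Every $y\in\LL$ with $\ninf y\le1$ satisfies
\begin{equation}\label{eq:tangent}
 \rho(y)-r\le\varphi(r)\ntwo y .
\end{equation}
Among those with $\ninf y=1$, equality holds exactly for $y=y(r)$.
\item For $r<\bar r$ we have $r<N(r)=\rho(y(r))\le\bar r$, and $N$ is
nondecreasing.
\end{enumerate}
\end{proposition}

\begin{proof}
Item (i) lists the optimality conditions for minimizing $\ntwo{x-z}^2$ over
$\B_r\times\M$. For a BAP $(z,x)$ we have
$\rho(y)-r\le\scal y{x-z}\le\ntwo y\ntwo{d(r)}$. Equality forces a nonzero $y$ to
be a positive multiple of $d(r)$, and it holds for $y(r)$ by (i). This proves
(ii). Together with \eqref{eq:dual}, it also proves the first part of (iii).

Now let $r<r'<\bar r$. If $N(r)\le r'$, then $N(r)<N(r')$. Otherwise, (ii) gives
\[
 (N(r')-r)(N(r)-r')\le\varphi(r)\ntwo{y(r')}\,\varphi(r')\ntwo{y(r)}
 =(N(r)-r)(N(r')-r'),
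\]
which simplifies to $(r'-r)(N(r')-N(r))\ge0$.
\end{proof}

By (i), appending zero entries to the vectors of $\LL$ and to a BAP yields a BAP
of a larger instance with the same optimal value. Hence our lower bounds may use
instances with at most $n$ unknowns.

Let $\Pi$ be the orthogonal projector onto $\LL$, and let $x^0$ be the point of
$\M$ nearest to the origin. For a nonzero $\sigma\in\{0,\pm1\}^n$ with support
$S$ such that $\Pi_{SS}$ is invertible, put
\[
 \nu_\sigma:=\sigma_S^\top\Pi_{SS}^{-1}x^0_S,\qquad
 \omega_\sigma:=\sigma_S^\top\Pi_{SS}^{-1}\sigma_S>0 .
\]
The next lemma rests on the usual formula for one piece of the Lasso path; see,
e.g.,~\cite{MY}.

\begin{lemma}\label{lem:piece}
For every $r\in(0,\bar r)$ there is such a $\sigma$ with
\[
 \ninf{d(r)}=(\nu_\sigma-r)/\omega_\sigma\qquad\text{and}\qquad
 r<\nu_\sigma\le N(r).
\]
\end{lemma}

\begin{proof}
Take a BAP $(z,x)$ in which the support $S$ of $z$ is minimal. Let $\sigma$ be
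the sign vector of $z$, $d:=d(r)$ and $\lambda:=\ninf d>0$. By
Proposition~\ref{prop:bap}(i), $\none z=r$ and $d_S=\lambda\sigma_S$.

If $\Pi_{SS}$ were singular, some $h\ne0$ supported on $S$ would satisfy
$\Pi h=0$, and so $\lambda\scal\sigma h=\scal dh=0$. Translating $z$ and $x$ along
$h$ until an entry of $z$ vanishes would give a BAP with smaller support. Hence
$\Pi_{SS}$ is invertible.

From $d=\Pi(x-z)=x^0-\Pi z$ we get $z_S=\Pi_{SS}^{-1}(x^0_S-\lambda\sigma_S)$,
and therefore $r=\nu_\sigma-\lambda\omega_\sigma$. Finally, let $h$ be supported
on $S$ with $h_S=\Pi_{SS}^{-1}\sigma_S$. Then
$\lambda\omega_\sigma=\scal d{\Pi h}\le\ntwo d\sqrt{\omega_\sigma}$, so
$\lambda\omega_\sigma\le\ntwo d^2/\lambda=N(r)-r$.
\end{proof}

\begin{theorem}\label{thm:finite}
Algorithm~\ref{alg} is well-defined, keeps $r_k\le\bar r$, and stops at a
solution of \eqref{BP} after at most $3^n+1$ BAPs.
\end{theorem}

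\begin{proof}
By Proposition~\ref{prop:bap}(iii), the radii increase and stay in $[0,\bar r]$.
For each $r_k\in(0,\bar r)$, the interval $(r_k,r_{k+1}]$ contains one of the at
most $3^n-1$ numbers $\nu_\sigma$. So $\bar r$ is reached within the stated
count, and then $x^k\in\B_{\bar r}\cap\M$.
\end{proof}

\section{Convergence analysis}\label{sec:upper}

Write $h_k:=\varphi(r_k)$ and, if $r_k<\bar r$, $w_k:=\ntwo{y(r_k)}$. Then
$r_{k+1}-r_k=h_kw_k$. Since $1\le w_k\le\sqrt n$ for every instance, the basic
inequality of the Newton--Dinkelbach method~\cite{Radzik} gives a rate that does
not depend on the data.

\begin{theorem}\label{thm:rate}
Every iterate of Algorithm~\ref{alg} with $k\ge1$ satisfies
\[
 r_k\le\bar r\le\none{x^k}\le r_k+\sqrt n\,h_k,\qquad
 h_k\le\Bigl(\frac{\ln n}{2k}\Bigr)^{k}\bar r .
\]
In particular, $\hat r=r_k+\sqrt n\,h_k$ has accuracy $\eps$ once
$k\ge6(\ln n+\Lambda)$.
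\end{theorem}

\begin{proof}
The first chain follows from $\none{x^k}\le\none{z^k}+\sqrt n\ntwo{d^k}$. To
bound $h_k$ we may assume $r_k<\bar r$. For $j<k$, inequality \eqref{eq:tangent}
with $r=r_j$ and $y=y(r_{j+1})$ reads $h_jw_j+h_{j+1}w_{j+1}\le h_jw_{j+1}$. Thus
\[
 0<\frac{h_{j+1}}{h_j}\le1-\frac{w_j}{w_{j+1}}\le\ln\frac{w_{j+1}}{w_j}.
\]
The right-hand sides add up to at most $\frac12\ln n$. The arithmetic--geometric
mean inequality and $h_0\le\bar r$ give the bound.

Let $t:=\ln(1/\eps)/\ln n$. If $k\ge6(\ln n+\Lambda)$, then
$k/\ln n\ge2(e+t)/\ln(e+t)\ge\sqrt{e+t}$. Hence
$k\ln(2k/\ln n)\ge(e+t)\ln n\ge\ln(\sqrt n/\eps)$.
\end{proof}

\subsection{Variants of Algorithm~\ref{alg}}

The remaining upper bounds come from dropping one of the two restrictions.

\begin{proposition}\label{prop:variants}
\begin{enumerate}[\upshape(i)]
\item Some scalar rule has accuracy $\eps$ and cost $O(\ln\ln n+\Lambda)$.
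\item Some inconsistent rule has accuracy $0$ and cost at most $n+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $\eps\le1/n$, then $\ln n=O(\Lambda)$ and Theorem~\ref{thm:rate} applies.
Otherwise $\ln(1/\eps)=O(\Lambda)$. The BAP at radius $0$ shows that
$\bar r\in[h_0,\sqrt n\,h_0]$. Bisection at geometric means brings the ratio of
the endpoints down to $1+\eps$ within $\lceil\log_2(\eps^{-1}\ln n)\rceil$ steps.

(ii) Start at $r_0=0$. Let $r_{k+1}$ be the maximum in \eqref{eq:dual} with $\LL$
replaced by the span of $d(r_0),\dots,d(r_k)$. The rule can compute it, since
$\rho=\scal\cdot{x^0}$, and $r_{k+1}\le\bar r$. If $r_{k+1}<\bar r$, then
$\rho(y(r_{k+1}))>r_{k+1}$, so $d(r_{k+1})$ lies outside that span. This leaves
room for at most $m$ radii below $\bar r$.
\end{proof}

The last variant shows that values and slopes carry enough information for a
polynomial count. It is not meant for computation. We use B\'ezout's
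inequality~\cite{Heintz}: if a polynomial of degree at most $n$ does not vanish
identically on an irreducible complex variety $V$, then the irreducible
components of its zero set in $V$ have dimension $\dim V-1$ and total degree at
most $n\deg V$.

\begin{theorem}\label{thm:overshoot}
Some scalar rule has accuracy $0$ and cost $O(n^5)$.
\end{theorem}

\begin{proof}
Regard the unknown data $(\Pi,x^0)$ as a point of $\mathbb C^D$, where
$D:=n^2+n$. For each nonzero sign vector $\sigma$ with support $S$, consider the
polynomials
\[
 E_\sigma:=\sigma_S^\top\adj(\Pi_{SS})x^0_S,\qquad G_\sigma:=\det\Pi_{SS},\qquad
 H_\sigma:=\sigma_S^\top\adj(\Pi_{SS})\sigma_S,
\]
of degree at most $n$. If $\sigma$ is given by Lemma~\ref{lem:piece}, then at the
true data $G_\sigma H_\sigma\ne0$, $\nu_\sigma=E_\sigma/G_\sigma$, and
\begin{equation}\label{eq:cut}
 E_\sigma-rG_\sigma=\ninf{d(r)}\,H_\sigma .
\end{equation}

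The rule works in rounds. It keeps a finite list of irreducible varieties, one of
which contains the data, starting with the list $\{\mathbb C^D\}$. Consider the
pairs $(V,\sigma)$ with $V$ in the list and $H_\sigma\not\equiv0$ on $V$. Call
such a pair \emph{rigid} if $E_\sigma/H_\sigma$ and $G_\sigma/H_\sigma$ are both
constant on $V$. Mark the following numbers, whenever they exist and lie in
$[0,\infty)$:
\begin{itemize}[nosep]
\item the number $0$;
\item for each rigid pair, the constant value of $E_\sigma/G_\sigma$ on $V$;
\item for each nonrigid pair, the number $r$ for which
$(E_\sigma-rG_\sigma)/H_\sigma$ is constant on $V$. There is at most one, since
two would make the pair rigid.
\end{itemize}
By binary search, find the largest marked $c$ with $\varphi(c)>0$. Request BAPs
at $c$, at $r:=(c+N(c))/2$ and at $N(r)$. Note that $c<r<\bar r$, so $r$ is
unmarked. If $\varphi(N(r))=0$, return $N(r)=\bar r$.

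Otherwise, let $V$ contain the data and let $\sigma$ be given by
Lemma~\ref{lem:piece} at $r$. Since $c<\nu_\sigma\le N(r)<\bar r$, the number
$\nu_\sigma$ is unmarked, and so $(V,\sigma)$ is nonrigid. Form a new list from
the irreducible components of the solution sets of \eqref{eq:cut} in $V$, taken
over all nonrigid pairs $(V,\sigma)$, with the observed value of $\ninf{d(r)}$.
The new list covers the data. As $r$ is unmarked, none of these equations holds
identically on its variety. So the dimension drops by one, and the total degree
is multiplied by at most $n3^n$.

All pairs are rigid when the varieties are points. Hence there are at most $D+1$
rounds. Each has at most $1+3^n(n3^n)^D$ marks and requests $O(nD)$ BAPs.
\end{proof}

\section{Worst-case instances}\label{sec:lower}

We use two families of instances. The first reveals its data a little at a time,
even to a rule that sees whole pairs. The second fits exponentially many scales
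into few unknowns. In both cases we convert error bounds into costs by the
following implication, valid for $k>0$ and $K\ge1$:
\begin{equation}\label{eq:invert}
 \ln(1/\eps)\le Kk\ln(e+k/\ln n)\quad\Longrightarrow\quad\Lambda\le Kk .
\end{equation}
For $k\ge\ln(1/\eps)$ it holds because $\Lambda\le\ln(1/\eps)$. For smaller $k$
it follows from the monotonicity of the logarithm.

\subsection{Chain instances}

The argument here is of the resisting-oracle type of Nemirovski and
Yudin~\cite{NY}. Fix positive numbers $\pi_1=1,\pi_2,\dots,\pi_J$ and positive
integers $\mu_1,\dots,\mu_J,C$ such that $C\pi_j\ge2(\pi_j+\dots+\pi_J)$ for all
$j$. Put $R_j:=\pi_1+\dots+\pi_j$, $\gamma_j:=\pi_{j+1}/\pi_j$ for $1\le j<J$,
and $\gamma_0:=\gamma_J:=0$. For $v\in\RR^J$ define
\[
 u_j:=\frac1{\pi_j}\sum_{i\ge j}\pi_iv_i\quad(1\le j\le J),\qquad u_{J+1}:=0 .
\]
Let $Y(v)$ be the vector with $J$ blocks whose $j$th block consists of
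\begin{itemize}[nosep]
\item one entry $v_j$, called the $j$th \emph{link};
\item $C^2$ entries equal to $(2u_j-v_j)/C$;
\item $C^2\mu_j$ entries equal to $u_j/C$.
\end{itemize}
The \emph{chain instance} has $\LL:=Y(\RR^J)$ and
$\rho(Y(v)):=\sum_j\pi_jv_j$.

The choice of $C$ gives $\ninf{Y(v)}=\ninf v$, so $\bar r=R_J$ by
\eqref{eq:dual}. Since $v_j=u_j-\gamma_ju_{j+1}$ and
$2u_j-v_j=u_j+\gamma_ju_{j+1}$, the cross terms in the Euclidean norm cancel:
\begin{equation}\label{eq:gram}
 \ntwo{Y(v)}^2=\sum_j\kappa_ju_j^2,\qquad\kappa_j:=\mu_j+2+2\gamma_{j-1}^2 .
\end{equation}
Let $\LL_j:=\{Y(v)\mid v_i=0\text{ for }i>j\}$.

\begin{lemma}\label{lem:chain}
Let $2\le j\le J$, and suppose that
\begin{equation}\label{eq:slow}
 \sum_{i<j}\kappa_i\Bigl(\frac{\pi_i+\dots+\pi_j}{\pi_i}\Bigr)^2
 \le\frac{\kappa_j}{2\gamma_{j-1}} .
\end{equation}
Then at every radius $r\le R_{j-1}-\pi_{j-1}/2$ there is a BAP that does not
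depend on $\pi_{j+1},\dots,\pi_J$ and whose displacement vector lies in $\LL_j$.
\end{lemma}

\begin{proof}
For $t\in[1,j]$, let $v_i:=\min\{1,\max\{0,t-i+1\}\}$ and
$T_l:=\sum_{i\le l}\kappa_iu_i/\pi_i$. Then $0<T_1\le\dots\le T_j=T_J$. Put
$d:=Y(v)/T_j\in\LL_j$. Let $z$ have the entry $\pi_l(1-T_l/T_j)\ge0$ at the $l$th
link, for each $l$, and zeros elsewhere. These two vectors do not involve
$\pi_{j+1},\dots,\pi_J$.

For any $v'\in\RR^J$, polarizing \eqref{eq:gram} gives
\[
 \scal{Y(v')}d=\frac1{T_j}\sum_i\frac{\kappa_iu_i}{\pi_i}\sum_{l\ge i}\pi_lv'_l
 =\sum_l\pi_lv'_l\frac{T_l}{T_j}=\rho(Y(v'))-\scal{Y(v')}z .
\]
Hence $z+d\in\M$. If $z$ is positive at the $l$th link, then $v_i>0$ for some
$i>l$, and so $v_l=1$. Therefore $\scal dz=\none z\ninf d$. By
Proposition~\ref{prop:bap}(i), $(z,z+d)$ is a BAP at radius $\none z$.

This radius is continuous in $t$ and vanishes at $t=1$. At $t=j$ we have
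$u_i=(\pi_i+\dots+\pi_j)/\pi_i$ for $i\le j$, so $T_j\ge\kappa_j/\pi_j$ and
$\sum_{l<j}\pi_lT_l\le\sum_{i<j}\kappa_iu_i^2$. By \eqref{eq:slow},
\[
 \none z=R_{j-1}-\frac1{T_j}\sum_{l<j}\pi_lT_l
 \ge R_{j-1}-\frac{\pi_j}{2\gamma_{j-1}}=R_{j-1}-\frac{\pi_{j-1}}2 .
\]
The intermediate value theorem completes the proof.
\end{proof}

\begin{proposition}\label{prop:eps}
Every rule of accuracy $\eps$ has cost $\Omega(\min\{n,\Lambda\})$.
\end{proposition}

\begin{proof}
Let the cost be $k$, which is at least $1$, and put $J:=2k+2$. For $q\in(1,2]$,
take $\mu_j:=\lceil q^j\rceil$, $C:=4$ and $\gamma:=(q-1)/40$. We allow each of
$\gamma_1,\dots,\gamma_{J-1}$ to be $\gamma$ or $\gamma/8$. For all such choices,
$\pi_j+\dots+\pi_J\le2\pi_j$ and $q^j\le\kappa_j\le5q^j$. The left-hand side of
\eqref{eq:slow} is thus at most $20q^j/(q-1)=q^j/(2\gamma)$, and \eqref{eq:slow}
holds for all $j$. The number of unknowns is at most $49Jq^J$. Assume for now
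that $49Jq^J\le n$.

We fix two more weights at each request. Suppose that $\pi_1,\dots,\pi_j$ are
fixed, starting with $j=1$, and that the rule names $r$.
\begin{itemize}
\item If $r\le R_j+\gamma\pi_j/2$, set $\gamma_j=\gamma_{j+1}=\gamma$. Then
$r\le R_{j+1}-\pi_{j+1}/2$. Answer with the pair given by Lemma~\ref{lem:chain}
for the index $j+2$.
\item Otherwise, set $\gamma_j=\gamma_{j+1}=\gamma/8$. Let $x$ have the entry
$\pi_l$ at the $l$th link for $l\le j$, the entry $4\pi_{j+1}$ at one of the
positions holding $u_{j+1}/4$, and zeros elsewhere. Then
$\scal{Y(v)}x=\rho(Y(v))$ for all $v$, so $x\in\M$. Also
$\none x=R_j+\gamma\pi_j/2<r$. Answer with $(x,x)$.
\end{itemize}
Each answer is valid whatever the later weights are. When the rule stops,
$\gamma_{J-1}$ is still free. Fix any other free ratios. The two choices of
$\gamma_{J-1}$ give optimal values that are at most $2$ and differ by at least
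$7(\gamma/8)^{J-1}$. One output must serve both, so $\eps\ge(\gamma/8)^J$, that
is,
\[
 \ln(1/\eps)\le J\ln\frac{320}{q-1}.
\]

It remains to choose $q$. If $J>n/134$, then $k=\Omega(n)$ and we are done. If
$49J\le\sqrt n$, take $q:=1+\min\{1,\ln n/(2J)\}$, so that $q^J\le\sqrt n$. In the
remaining case take $q:=1+1/J$, and note that $\ln n<2\ln(49J)$. Both choices
satisfy $49Jq^J\le n$ and $\ln(320/(q-1))=O(\ln(e+J/\ln n))$. By
\eqref{eq:invert}, $J=\Omega(\Lambda)$.
\end{proof}

Chains with increasing weights give the terms that do not depend on $\eps$.

\begin{proposition}\label{prop:log}
Every rule of accuracy $1/2$ has cost $\Omega(\ln\ln n)$. If the rule is
inconsistent, its cost is $\Omega(\ln n)$.
\end{proposition}

\begin{proof}
We may assume that $Q:=\lfloor(\log_2n)/32\rfloor\ge2$. Take $J:=2Q$,
$\pi_j:=4^{j-1}$, $\mu_j:=2^{10j}$ and $C:=4^J$. There are at most $2^{16J}\le n$
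unknowns. Since $\mu_j\le\kappa_j\le2\mu_j$, the left-hand side of
\eqref{eq:slow} is at most
$4\kappa_j\sum_{l\ge1}(16/2^{10})^l<\kappa_j/8$. So \eqref{eq:slow} holds for all
$j$.

For $1\le i\le Q$, let $\I_i$ be the instance given by $\LL_{2i}$ and the
restriction of $\rho$. Its optimal value is $R_{2i}$, and its affine set shrinks
as $i$ grows. For $i<Q$ we have:
\begin{enumerate}[(a),nosep]
\item at a radius $r\ge R_{2i}$, a solution of $\I_i$ gives a BAP common to
$\I_1,\dots,\I_i$;
\item at a radius $r\le R_{2i}$, the pair from Lemma~\ref{lem:chain} with
$j=2i+2$ is a BAP common to $\I_{i+1},\dots,\I_Q$, by
Proposition~\ref{prop:bap}(i).
\end{enumerate}
We keep an interval $\{i_0,\dots,i_1\}$ of indices compatible with all answers so
far. The optimal values differ by factors larger than $4$, so the rule cannot
stop while $i_0<i_1$.

Using (a) or (b) with $i=\lfloor(i_0+i_1)/2\rfloor$ retains at least half of the
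interval, rounded down. This forces $\lfloor\log_2Q\rfloor$ requests. An
inconsistent rule must name $r\le R_{2i_0}$, and then (b) with $i=i_0$ removes
only one index. This forces $Q-1$ requests.
\end{proof}

\begin{theorem}\label{thm:pairs}
The least cost of a rule of accuracy $\eps$ is
$\Theta(\min\{n,\ \ln\ln n+\Lambda\})$. Among inconsistent rules it is
$\Theta(\min\{n,\ \ln n+\Lambda\})$. For accuracy $0$, both are $\Theta(n)$.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:rate} and
Proposition~\ref{prop:variants}. The lower bounds follow by taking the larger of
the bounds in Propositions~\ref{prop:eps} and~\ref{prop:log}. A rule of accuracy
$0$ has every accuracy $\eps$, and $\Lambda\to\infty$ as $\eps\to0$.
\end{proof}

\subsection{Folded instances}

A chain spends a block of unknowns on each scale. We now double the number of
scales with every six unknowns. Fix $\Gamma\ge2$, put
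$s_\ell:=\Gamma^{2^\ell}$, and define
\[
 P_0(\alpha,\beta):=\min\{\alpha,\beta\},\qquad
 P_{\ell+1}(\alpha,\beta):=P_\ell(\alpha,s_\ell\beta)+P_\ell(\alpha,\beta/s_\ell)
 +3^\ell\min\{\alpha,\beta\}.
\]
By induction,
\begin{equation}\label{eq:P}
 P_\ell(\alpha,\beta)=\sum_{|j|<2^\ell}c_j\min\{\alpha,\Gamma^j\beta\},
 \qquad c_j\ge1,\qquad\sum_jc_j=3^\ell,
\end{equation}
with coefficients depending on $\ell$. Thus $P_\ell(1,\cdot)$ is concave, with a
kink at each of $2^{\ell+1}-1$ consecutive powers of $\Gamma$.

We describe $P_\ell$ by few inequalities through repeated folding, an idea due to
Ben-Tal and Nemirovski~\cite{BN} and developed in~\cite{KP}. Those constructions
rely on a reflection symmetry, which $P_\ell$ lacks. We make up for this by
carrying $P_\ell(\alpha,\beta)$ and $P_\ell(\beta,\alpha)$ together.

\begin{lemma}\label{lem:fold}
There are $6\ell+6$ linear forms $f_i$ in a vector
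$\xi=(\alpha,\beta,p,q,\dots)$ with the following properties.
\begin{enumerate}[\upshape(i)]
\item A quadruple $(\alpha,\beta,p,q)$ extends to a vector $\xi$ with all
$f_i(\xi)\ge0$ if and only if $\alpha,\beta\ge0$, $p\le P_\ell(\alpha,\beta)$ and
$q\le P_\ell(\beta,\alpha)$.
\item If $p$ and $q$ equal these bounds, the extension can be chosen with
$0\le f_i(\xi)\le3^\ell s_\ell(\alpha+\beta)$ for all $i$.
\item For $h\ge3$, the quadruple $(h,h,-\ell,-\ell)$ has an extension with all
$f_i(\xi)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\ell=0$, take the forms $\alpha$, $\beta$, $\alpha-p$, $\beta-p$,
$\alpha-q$ and $\beta-q$. Suppose that the lemma holds for $\ell$. Write
$s:=s_\ell$, $W:=3^\ell$ and $W':=\sum_jc_j\Gamma^j/s\le W$. Introduce new
variables $\tau,p',q'$, and apply the forms of level $\ell$ to a vector beginning
with $(\alpha+\beta-\tau,\ s\tau,\ p',\ q')$. Add the slacks of the six
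inequalities
\begin{align*}
 \tau&\le\alpha, & p&\le p'+W\tau+W'\beta, & p&\le q'/s+W\tau+W\alpha,\\
 \tau&\le\beta, & q&\le p'+W\tau+W'\alpha, & q&\le q'/s+W\tau+W\beta .
\end{align*}

The admissible values of $\tau$ are $0\le\tau\le\min\{\alpha,\beta\}$. For such
$\tau$, the largest admissible values of $p'$ and $q'/s$ are
\[
 U=\sum_jc_j\min\{\alpha+\beta-\tau,\ s\Gamma^j\tau\},\qquad
 V=\sum_jc_j\min\{\tau,\ s^{-1}\Gamma^j(\alpha+\beta-\tau)\},
\]
and they are attained together. Both $U+W\tau$ and $V+W\tau$ are nondecreasing in
$\tau$. So the choice $\tau=\min\{\alpha,\beta\}$ maximizes all four upper bounds
on $p$ and $q$. For this choice, $s^{-1}\Gamma^j\le1\le s\Gamma^j$ implies that
$U/W$ and $V/W'$ lie between $\min\{\alpha,\beta\}$ and $\max\{\alpha,\beta\}$.

If $\beta\le\alpha$, then $P_{\ell+1}(\alpha,\beta)=U+W'\beta+W\tau$, and
$U+W'\beta\le W\alpha+V$. If $\alpha\le\beta$, then
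$P_{\ell+1}(\alpha,\beta)=W\alpha+V+W\tau$, and $W\alpha+V\le U+W'\beta$. In both
cases the smaller of the two bounds on $p$ is $P_{\ell+1}(\alpha,\beta)$. Since
$\tau$, $U$ and $V$ are symmetric in $\alpha$ and $\beta$, the smaller bound on
$q$ is $P_{\ell+1}(\beta,\alpha)$. This proves (i).

For (ii), use the extension just found. The new slacks are at most
$3W(\alpha+\beta)$. The two arguments passed to level $\ell$ add up to at most
$s(\alpha+\beta)$, so the old forms are at most $Ws^2(\alpha+\beta)$, and
$s^2=s_{\ell+1}$.

For (iii), take $\tau=2h/(s+1)$ and $p'=q'=-\ell$. Both arguments passed to level
$\ell$ equal $2hs/(s+1)\ge3$, so the induction hypothesis applies. Moreover
$h-\tau\ge h/3\ge1$, and the four bounds on $p$ and $q$ are at least $-\ell$.
\end{proof}

We now turn the forms into an instance of \eqref{BP}. Fix $\ell\ge0$ and set
\[
 F:=6\ell+6,\quad n_\ell:=F+5,\quad W:=3^\ell,\quad\Gamma:=32n_\ell W,\quad
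 s:=\Gamma^{2^\ell},\quad\eta:=s^{-8}.
\]
Put $f_0:=s^3\alpha-(f_1+\dots+f_F)$ and
\[
 Z(\xi):=\Bigl(\bigl(\alpha-s^{-4}f_i(\xi)\bigr)_{i=0}^F,\ \ \alpha,\ \
 \alpha-\frac p{2W},\ \ \alpha-\eta\beta,\ \ \alpha-\eta\beta\Bigr)
 \in\RR^{n_\ell}.
\]
The \emph{folded instance} has the range of $Z$ as $\LL$, and the last coordinate
as $\rho$. On this instance, raising $\rho(y)$ towards $1$ forces $\ntwo y$ to
grow in the way prescribed by
\[
 \psi(t):=1-\frac{P_\ell(1,t)}{2W}\in[1/2,1],\qquad t\ge0 .
\]

\begin{lemma}\label{lem:norm}
Let $0\le t\le s$, and consider the vectors $y\in\LL$ with $\ninf y=1$ and
$\rho(y)=1-\eta t$.
\begin{enumerate}[\upshape(i)]
\item There is such a vector with $\ntwo y^2\le n_\ell-1+\psi(t)^2$.
\item Every such vector satisfies $\ntwo y^2\ge n_\ell-1+\psi(t)^2-2n_\ell/s$.
\end{enumerate}
In particular, $\bar r=1$.
\end{lemma}

\begin{proof}
(i) Take $\xi$ from Lemma~\ref{lem:fold}(ii) with $(\alpha,\beta)=(1,t)$. Then
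$f_1+\dots+f_F\le FWs(1+s)\le s^3$, so $0\le f_i\le s^3$ for $0\le i\le F$. All
entries of $Z(\xi)$ lie in $[0,1]$. One equals $1$ and another equals $\psi(t)$.
This proves (i). The case $t=0$, the inequality $\rho(y)\le\ninf y$ and
\eqref{eq:dual} give $\bar r=1$.

(ii) Write $y=Z(\xi)$ and $\theta:=s^4(1-\alpha)\ge0$. Since $\ninf y=1$, we have
$f_i(\xi)\ge-\theta$ for all $i$. Let $\xi^\circ$ be given by
Lemma~\ref{lem:fold}(iii) with $h=3$. Applying Lemma~\ref{lem:fold}(i) to
$\xi+\theta\xi^\circ$ yields
\[
 \beta\ge-3\theta,\qquad
 p\le P_\ell(\alpha+3\theta,\beta+3\theta)+\ell\theta .
\]
The equation $\alpha-\eta\beta=1-\eta t$ says that $\theta=s^{-4}(t-\beta)$.
Hence $\beta\le t$ and $\theta\le s^{-4}(s+3\theta)$, so $\theta\le2s^{-3}$ and
$\alpha\ge1-2s^{-7}$. By \eqref{eq:P}, $p\le P_\ell(1,t)+4Ws\theta$. It follows
that
\[
 \alpha-\frac p{2W}\ge\psi(t)-\frac1s .
\]
The entries $\alpha$ and $\alpha-\eta\beta$ are at least $1-1/s$. So is the mean
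of the first $F+1$ entries, which equals $\alpha\bigl(1-\frac1{s(F+1)}\bigr)$. By
convexity of the square,
$\ntwo y^2\ge(n_\ell-1)(1-1/s)^2+(\psi(t)-1/s)^2$, which gives (ii).
\end{proof}

For $0\le k\le2^\ell$, put $\delta_k:=s\Gamma^{-2k}$ and
$\varrho_k:=1-\eta\delta_k$. These radii increase from $1-s^{-7}$ to $1-s^{-9}$.

\begin{lemma}\label{lem:step}
On the folded instance, $N(r)\le\varrho_{k+1}$ whenever $0\le k<2^\ell$ and
$r\le\varrho_k$.
\end{lemma}

\begin{proof}
Since $N$ is nondecreasing, we may take $r=\varrho_k$. Let $y:=y(r)$ and write
$N(r)=\rho(y)=1-\eta t$, so that $0\le t<\delta_k$. Put $t':=\delta_k/\Gamma$,
and let $y'$ be the vector given by Lemma~\ref{lem:norm}(i) for $t'$. By
Proposition~\ref{prop:bap}(ii),
\[
 \varphi(r)\ntwo y=\eta(\delta_k-t)\le\eta\delta_k,\qquad
 \varphi(r)\ntwo{y'}\ge\eta\delta_k(1-1/\Gamma).
\]
Therefore
\begin{equation}\label{eq:compare}
 \ntwo y^2\le(1+3/\Gamma)\ntwo{y'}^2\le\ntwo{y'}^2+\frac3{32W}.
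\end{equation}

Suppose that $t<\delta_{k+1}=t'/\Gamma$. We have $t'=\Gamma^{-j}$ with
$j=2k+1-2^\ell$, and $|j|<2^\ell$. The $j$th term of \eqref{eq:P} then shows that
$P_\ell(1,t)\le P_\ell(1,t')-1/2$. As $\psi\ge1/2$, we get
$\psi(t)^2\ge\psi(t')^2+1/(4W)$. Now Lemma~\ref{lem:norm} gives
\[
 \ntwo y^2\ge\ntwo{y'}^2+\frac1{4W}-\frac{2n_\ell}s
 \ge\ntwo{y'}^2+\frac3{16W},
\]
contradicting \eqref{eq:compare}.
\end{proof}

We can now prove the exponential lower bound.

\begin{theorem}\label{thm:exp}
Let $n\ge6\ell+11$ and
$\eps_\ell:=\bigl(32(6\ell+11)3^\ell\bigr)^{-9\cdot2^\ell}$.
\begin{enumerate}[\upshape(i)]
\item There is an instance with $n$ unknowns and $AA^\top=I$ on which
Algorithm~\ref{alg} has $\bar r-r_k\ge\eps_\ell\,\bar r$ for all $k\le2^\ell$.
\item Every scalar inconsistent rule of accuracy $\eps_\ell$ has cost larger than
$2^\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
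Note that $\eps_\ell=s^{-9}=1-\varrho_{2^\ell}$. On the folded instance,
Lemma~\ref{lem:step} gives $r_k\le\varrho_k$ by induction. This proves (i).

For (ii), we build instances with smaller optimal values that a scalar rule
cannot tell from the folded one. For $\varrho\in[1/\sqrt2,1]$, obtain
$Z_\varrho(\xi)$ from $Z(\xi)$ by multiplying its last two entries by $1/\varrho$
and $\sqrt{2-\varrho^{-2}}$, respectively. Let $\I_\varrho$ be the instance given
by the range of $Z_\varrho$ and the functional $\alpha-\eta\beta$. Then $\I_1$ is
the folded instance, and
\begin{equation}\label{eq:rotate}
 \ntwo{Z_\varrho(\xi)}=\ntwo{Z(\xi)},\qquad
 \ninf{Z_\varrho(\xi)}=\max\{\ninf{Z(\xi)},\ |\alpha-\eta\beta|/\varrho\}.
\end{equation}
By \eqref{eq:dual}, the optimal value of $\I_\varrho$ is at most $\varrho$.
Scaling a maximizer for $\I_1$ by $\varrho$ shows that it equals $\varrho$.

Let $k<2^\ell$, $r\le\varrho_k$ and $\varrho=\varrho_{k+1}$. Write $y(r)=Z(\xi)$
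in $\I_1$. By Lemma~\ref{lem:step}, $0<\alpha-\eta\beta\le\varrho$, so
$\ninf{Z_\varrho(\xi)}=1$. By \eqref{eq:rotate}, inequality \eqref{eq:tangent}
holds in $\I_\varrho$ with the constant $\varphi(r)$ of $\I_1$, and with equality
at $Z_\varrho(\xi)$. Proposition~\ref{prop:bap}(ii) now shows that $\varphi(r)$
and $\ntwo{y(r)}$ are the same in both instances. Hence so are
$\ntwo{d(r)}=\varphi(r)$ and $\ninf{d(r)}=\varphi(r)/\ntwo{y(r)}$.

Run the rule on $\I_1$. Its first radius does not depend on the instance, so it
is at most $1/\sqrt2\le\varrho_0$. If its first $k+1$ radii are at most
$\varrho_k$, it behaves as it would on $\I_{\varrho_{k+1}}$. Being inconsistent,
it can next name only a radius at most $\varrho_{k+1}$. Thus, if it stops within
$2^\ell$ requests, it returns the same number on $\I_1$ and on
$\I_{1-\eps_\ell}$. This is impossible, because $(1+\eps_\ell)(1-\eps_\ell)<1$.
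\end{proof}

\begin{corollary}\label{cor:scalar}
The least cost of a scalar inconsistent rule of accuracy $\eps$ is
\[
 \Omega\bigl(\min\{2^{n/6},\ \ln n+\Lambda\}\bigr)\qquad\text{and}\qquad
 O\bigl(\min\{3^n,\ \ln n+\Lambda\}\bigr).
\]
For accuracy $0$ it is $2^{\Theta(n)}$.
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:finite} and~\ref{thm:rate}. Let a scalar
inconsistent rule have cost $k$, and put $\ell:=\lceil\log_2k\rceil$. If
$n<6\ell+11$, then $k>2^{n/6}/8$. Otherwise Theorem~\ref{thm:exp}(ii) gives
$\eps>\eps_\ell$, so $\ln(1/\eps)=O(k\ln(2k))$. By Theorem~\ref{thm:pairs},
either $k=\Omega(\ln n+\Lambda)$ or $k=\Omega(n)$. In the second case
$\ln(2k)=O(\ln(e+k/\ln n))$, and \eqref{eq:invert} gives $k=\Omega(\Lambda)$ as
well. The statement for accuracy $0$ follows by letting $\eps\to0$.
\end{proof}

The instances compared in the proof of Theorem~\ref{thm:exp}(ii) have the same
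function $\varphi$ on all of $[0,\varrho_k]$. So that theorem still holds for a
rule that is shown the whole graph of $\varphi$ to the left of each radius it
names. In particular, higher-order root-finding methods cannot avoid the
exponential count without risking an overshoot.

\section{Concluding remarks}\label{sec:end}

We have determined, up to absolute constants, how many best approximation pairs
basis pursuit needs. As long as $\Lambda\le n$, no rule improves on the Newton
radii by more than a constant factor and an additive $O(\ln n)$, even if it
overshoots and uses the whole pairs. In this range, keeping the subproblems
inconsistent, as proposed in~\cite{BBSS}, is a cheap design choice. For exact
solutions, polynomially many pairs suffice if the rule may overshoot or may use
the displacement vectors. Exponentially many are needed if it may do neither.

These results concern deterministic rules and count exactly solved subproblems.
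They do not measure the number of projections spent inside a subproblem. As
in~\cite{ABGJ}, the data of the folded instances have exponentially many digits.
Theorem~\ref{thm:exp} therefore excludes a step count polynomial in the
dimension, but not one polynomial in the encoding length. We leave open the base
of the exponential, which lies between $2^{1/6}$ and $3$, and the least cost of an
exact scalar rule, which lies between $\Omega(n)$ and $O(n^5)$.

\end{document}
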